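# Nonextensive Divergences between Hidden Markov Sources: Undecidable Limits and Computable Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonextensive information theory provides divergences and positive definite kernels between stochastic processes, defined on blocks of length $k$. This paper studies what can be computed about them as $k\to\infty$, for finite hidden Markov sources. For every rational entropic index $q>1$, no algorithm distinguishes pairs of sources whose Tsallis relative entropy stays below a given $\varepsilon$ from pairs for which it tends to infinity. In particular, finiteness of the $\chi^2$ divergence is undecidable. The same holds for the Hilbertian distance of the Jensen-Tsallis kernel, for every rational $0<q<1$. For every real $q>1$, comparing the Rényi divergence rate with a threshold is undecidable, even for stationary ergodic sources of full support.

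Nevertheless, this rate exists for all pairs of hidden Markov sources and all $q>0$, $q\ne1$. For rational $q$ it can be approximated within $\varepsilon$ in space polynomial in the input length and $1/\varepsilon$. For $q>1$ the approximation problem is PSPACE-hard. For rational $0<q<1$, and for the exponents of the Jensen-Tsallis kernels with rational $q\in[0,2]$, polynomial time suffices when the alphabet and the accuracy are fixed. The main tool is a rescaling theorem for arbitrary max-plus matrix products.

**Keywords:** Tsallis relative entropy, Jensen-Tsallis kernels, Rényi divergence rate, hidden Markov models, undecidability

## 1. Introduction

A common way to compare sequential data is to fit a stochastic source to each object and then compare the sources. Martins et al. (2009) brought nonextensive information theory to this task. They defined $k$-th order Jensen-Tsallis (JT) differences and kernels between stochastic processes, a family that passes from the Boolean kernel through the Jensen-Shannon (JS) kernel to the spectrum kernel. They considered the limit $k\to\infty$ only in the extensive case $q=1$, where the conditional JS divergence tends to zero and so says nothing about the sources.

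For $q\neq1$, the block quantities can grow or decay exponentially, and their exponents are the natural way to remove the order $k$. For Markov chains, the exponent of the Tsallis relative entropy is given by the Perron root of an explicit matrix (Rached et al., 2001). For hidden Markov sources, such exponents are known to exist under decoupling assumptions (Cuneo et al., 2019), but existence gives no means of computing them.

Other distances between hidden Markov sources have been studied algorithmically. Total variation can be approximated efficiently at a given length (Bhattacharyya et al., 2026), and its limit is computable (Chen and Kiefer, 2014), although its exact comparison with a threshold is undecidable (Kiefer, 2018). The relative entropy of probabilistic automata is PSPACE-hard, because it detects inclusion of supports (Cortes et al., 2008). The closest undecidability result concerns boundedness of the likelihood ratio, which corresponds to $q=\infty$ (Chistikov et al., 2020). That is a question about the worst string. At finite $q$, the sum over all strings must be controlled, including the exponentially many that encode incorrect computations.

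Our goal is to locate the limits of computation at finite $q$. The contributions are:

- Undecidability of whether a divergence stays below $\varepsilon$ or tends to infinity. This holds for the Tsallis relative entropy with rational $q>1$, and for the distance induced by the JT kernel with rational $0<q<1$. The sources used here are not stationary (Theorem 7).
- Undecidability of threshold comparison for the Rényi divergence rate of every order $q>1$, already between the uniform source and a stationary ergodic source of full support (Theorem 8).
- Existence of the Rényi divergence rates ($q>0$, $q\ne1$) and of the JT kernel exponents ($0\le q\le2$) for arbitrary hidden Markov sources, with an explicit speed of convergence. For rational $q$ this gives a polynomial-space approximation algorithm (Theorem 4), matched by PSPACE-hardness when $q>1$ (Theorem 8).
- A polynomial-time approximation scheme, for rational $q$ and a fixed alphabet, for the rates with $q<1$ and for all the kernel exponents (Proposition 5).
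- Exponential convergence of the JS divergence at a computable speed, for any two hidden Markov sources (Proposition 10). Thus the limiting JT distance is computable at $q=1$ and at no rational $q\in(0,1)$.

Section 2 defines the sources and the quantities studied. Section 3 states the rescaling theorem, and Section 4 uses it to compute the rates. Section 5 contains the negative results. Section 6 treats the extensive case, and Section 7 lists what remains open.

## 2. Hidden Markov Sources and Nonextensive Divergences

This section fixes notation and puts the quantities of interest in a common form. We write $\log$ for the logarithm in base 2. The index $q$ is fixed, and constants implied by $O(\cdot)$ and $\asymp$ depend only on $q$.

### 2.1 Sources and Weighted Automata

**Definition 1** *A* hidden Markov source *on a finite alphabet $\mathcal A$ consists of a probability row vector $\pi$ and nonnegative matrices $(M_a)_{a\in\mathcal A}$ whose sum is stochastic. It gives a word $w=a_1\cdots a_k$ the probability $p(w)=\pi M_w\mathbf 1$, where $M_w=M_{a_1}\cdots M_{a_k}$. The source has* full support *if $p(w)>0$ for all $w$.*

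If $\sum_aM_a$ is irreducible and $\pi$ is its invariant distribution, the source is stationary and ergodic. In algorithmic statements, all entries are rational and written in binary.

We describe two sources $p,r$ by one family of block-diagonal $d\times d$ matrices and two initial vectors. We let $L\ge1$ be an integer such that all positive entries of these matrices and vectors are at least $2^{-L}$, and $2\le|\mathcal A|\le2^L$.

A *weighted automaton* on an alphabet $\mathcal B$ is a function $W(u)=\alpha A_u\beta$, where the vectors $\alpha,\beta$ and the matrices $A_a$ are nonnegative and rational. These functions include the indicators of regular languages and are closed under pointwise sums and products. Call a rational $c>0$ *admissible* if the row sums of $c\sum_aA_a$ are at most $1/2$ and $2c\|\alpha\|_1\|\beta\|_\infty\le1$. The following normalization is standard.

**Lemma 2** *If $W>0$ and $c$ is admissible, then $\Omega=\sum_uc^{|u|}W(u)\le1/c$. The distribution*
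$$\rho(u)=c^{|u|}W(u)/\Omega$$
*is the output law of a stopping probabilistic automaton, computable in polynomial time, in which every state is reachable and leads to a stop.*

**Proof** The bound follows from a geometric series. Put $f=(I-c\sum_aA_a)^{-1}\beta$, and delete the states that are unreachable or have $f_i=0$. Start in state $i$ with probability $\alpha_if_i/\Omega$. From $i$, emit $a$ and move to $j$ with probability $cA_a(i,j)f_j/f_i$, or stop with probability $\beta_i/f_i$. The factors $f_i$ canc(el) along each path. ■

### 2.2 Divergences and Kernels of Order k

For $q>0$, $q\ne1$, the $k$-th order *Tsallis relative entropy* is
$$D_{q,k}(p\|r)=\frac{Z_{q,k}-1}{q-1},\qquad Z_{q,k}=\sum_{|w|=k,\ p(w)>0}p(w)^q\,r(w)^{1-q}.$$
At $q=2$ it is the $\chi^2$ divergence. For sources of full support, this is the variance of the importance weight $p/r$ under $r$.

For $q\in[0,2]$, the $k$-th order *JT kernel* with unit weights is
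$$K_{q,k}(p,r)=\sum_{|w|=k}\phi_q(p(w),r(w)),\qquad\phi_q(s,t)=\frac{(s+t)^q-s^q-t^q}{q-1}.$$
Here $0^0=0$, and $\phi_1$ is defined by continuity in $q$. Martins et al. (2009) show that this kernel is positive definite. The squared distance between $p$ and $r$ in its feature space is $2^{q+1}J_{q,k}(p,r)$, where
$$J_{q,k}(p,r)=\sum_{|w|=k}j_q(p(w),r(w)),\qquad j_q(s,t)=\frac1{q-1}\left[\frac{s^q+t^q}2-\Big(\frac{s+t}2\Big)^q\right],$$
is the *JT divergence*. For $q>0$,
$$j_q(s,t)\asymp(s-t)^2(s+t)^{q-2}.\tag{1}$$
Indeed, both sides are homogeneous of degree $q$, and $j_q(1+x,1-x)/x^2$ extends to a positive continuous function on $[-1,1]$.

The quantity $J_{1,k}$ is the joint JS divergence. By the chain rule, $J_{1,k+1}-J_{1,k}$ is the conditional JS divergence of order $k$.

### 2.3 Rates

The *Rényi divergence rate* and the *JT kernel exponent* are
$$R_q(p\|r)=\lim_{k\to\infty}\frac{\log Z_{q,k}}{(q-1)k},\qquad\kappa_q(p,r)=\lim_{k\to\infty}\frac{\log K_{q,k}(p,r)}k.\tag{2}$$
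We treat both through sums of the form
$$Z_k=\sum_{|w|=k,\ p(w)r(w)>0}2^{\psi(\log p(w),\,\log r(w))},\qquad z_k=\frac{\log Z_k}k,\tag{3}$$
where $\psi$ is Lipschitz and positively homogeneous of degree one.

For the relative entropy, $\psi(x,y)=qx+(1-q)y$. For the kernel, let $0<s\le t$. Expanding $\phi_q(s/t,1)$ at zero shows that $\phi_q(s,t)$ is comparable to $s^q$ if $q<1$, to $s(1+\log(t/s))$ if $q=1$, and to $st^{q-1}$ if $q>1$. We therefore take
$$\psi(x,y)=\min(q,1)\min(x,y)+\max(q-1,0)\max(x,y).$$
With this choice, $K_{q,k}$ and $Z_k$ agree within a factor $O(Lk)$.

If $q>1$ and some word has $r(w)=0<p(w)$, then $R_q=\infty$. In every other case, one of the following holds:

- **(A)** $\psi$ is nondecreasing in both arguments, and hence $Z_{k+1}\le|\mathcal A|Z_k$. This covers all the kernels, and the relative entropy with $q<1$.
- **(B)** $Z_k=Z_{q,k}<\infty$ with $q>1$, and hence $Z_{k+1}\ge Z_k$ by Jensen's inequality.

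In both cases, $z_k=O(L)$ whenever $Z_k>0$.

## 3. Rescaling Max-Plus Products

When $q>1$, the sum (3) favors words on which all hidden paths of $r$ are unlikely. Shortening such a word may create a likely path, so the usual removal of cycles does not work. The result of this section shortens or lengthens any word while controlling all its paths at once.

The max-plus product of two matrices is $(X\otimes Y)(i,j)=\max_k(X(i,k)+Y(k,j))$. The *pattern* of a matrix is the set of positions of its finite entries. If $X$ and $Y$ have the same pattern, $\|X-Y\|$ denotes the largest absolute difference between corresponding finite entries. For $\lambda\ge0$, the matrix $\lambda X$ has the pattern of $X$, with the finite entries multiplied by $\lambda$.

**Proposition 3 (rescaling)** *Assign to each letter $g$ of an arbitrary alphabet a $D\times D$ matrix $B(g)$ with entries in $[-1,1]\cup\{-\infty\}$, and extend $B$ to words by max-plus products. For every $\delta\in(0,1]$, there is a constant*
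$$C=2^{O(D^3)}(2/\delta)^{O(D)},$$
*depending only on $D$ and $\delta$, with the following property. For every word $w$ and real $\lambda\ge0$, there is a word $w'$ such that $B(w')$ has the pattern of $B(w)$ and*
$$\max\Big\{\|B(w')-\lambda B(w)\|,\ \big||w'|-\lambda|w|\big|\Big\}\le\delta\lambda|w|+C(1+\lambda).$$

**Proof** See Appendix A. ■

The closest earlier result is due to Colcombet and Daviaud (2013), who approximate sets of length-normalized tropical products using the factorization forests of Simon (1990). For our application, it is essential that $\log C$ be polynomial in $D$. Our induction has only $O(D)$ levels, because it runs over block-triangular decompositions that may vary along the word.

## 4. Existence and Computation of the Rates

We first treat all the rates together, and then give a faster algorithm for case (A).

### 4.1 Arbitrary Sources and Indices

**Theorem 4** *Let $p,r$ be any two hidden Markov sources. Consider $R_q$ with $q>0$, $q\ne1$, or $\kappa_q$ with $q\in[0,2]$.*

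*(i) The limit in (2) exists in the extended real line.*

*(ii) If it is finite and $0<\varepsilon\le1$, the $k$-th term is within $\varepsilon$ of it for all $k\ge2^{O(d^3)}(2L/\varepsilon)^{O(d)}$.*

*(iii) For rational $q$, one can decide whether the limit is finite, and if so approximate it within $\varepsilon$, in space polynomial in the input length and $1/\varepsilon$.*

**Proof** Whether $p(w)>0$ always implies $r(w)>0$ is an inclusion problem for nondeterministic automata, which is decidable in polynomial space. We may therefore assume (A) or (B). We may also take $\varepsilon$ small, and it suffices to obtain error $O(\varepsilon)$.

*Step 1: reduction to max-plus products.* Fix a block length $\ell$. The *type* of a word $v$ with $1\le|v|\le\ell$ is the pair $(|v|,\lfloor\log M_v\rfloor)$, with logarithms taken entrywise. There are at most $\ell(L\ell+2)^{d^2}$ types.

Let $n_g$ be the number of words of type $g$. Assign to $g$ the block-diagonal max-plus matrix with blocks $\lfloor\log M_v\rfloor$, $\lfloor\log n_g\rfloor$ and $|v|$. It has dimension $d+2$, and its finite entries are at most $L\ell$ in absolute value.

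For a sequence $s$ of $m$ types, the product of these matrices determines four numbers:

- the total length $\mathrm{len}(s)$;
- the sum $h(s)$ of the numbers $\lfloor\log n_g\rfloor$;
- the largest entry $x(s)$ of the first block, over the rows in the initial support of $p$;
- the corresponding entry $y(s)$ for $r$.

Call $s$ *live* if $x(s)$ and $y(s)$ are finite, and then put $F(s)=h(s)+\psi(x(s),y(s))$.

Between $2^{h(s)}$ and $2^{h(s)+m}$ words have type sequence $s$. They contribute to (3) exactly when $s$ is live. For each such word, summing over the states at the block boundaries gives
$$-L\le\log p(w)-x(s)\le m\log(2d),$$
and likewise for $r$. Hence every live sequence of $m$ types satisfies
$$\log Z_{\mathrm{len}(s)}\ge F(s)-O(m\log(2d)+L).\tag{4}$$
Conversely, suppose $Z_k>0$ and cut the words of length $k$ into $m=\lceil k/\ell\rceil$ blocks. The type sequence $s$ with the largest contribution satisfies
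$$\log Z_k\le F(s)+O(md^2\log(2L\ell)+L).\tag{5}$$

*Step 2: transfer between orders.* We find $N$ such that the following holds.

> **(T)** If $k\ge N$, $Z_k>0$, and $k'\ge N$ is real, then some integer $k''$ satisfies $L|k''-k'|\le\varepsilon k'$ and $\log Z_{k''}\ge k'(z_k-\varepsilon)$.

Assume $N\ge\ell$. Take $s$ as in (5), and put $\lambda=k'/k$. Apply Proposition 3 to $s$, after dividing the matrices by $L\ell$. Its error bound is
$$E=\delta\lambda m+C(1+\lambda)\le k'(2\delta/\ell+2C/N).$$
We obtain a live sequence $s'$ of at most $\lambda m+E$ types. Put $k''=\mathrm{len}(s')$. Then $|k''-k'|\le L\ell E$. Since $\psi$ is homogeneous and Lipschitz, also $F(s')=\lambda F(s)+O(L\ell E)$.

Applying (5) to $s$ and (4) to $s'$ gives both inequalities of (T), with $\varepsilon$ replaced by
$$O\!\left(\frac{d^2\log(2L\ell)}\ell+dL^2\delta+\frac{dL^2\ell C}N\right).$$
Choose $\ell$ and $1/\delta$ polynomial in $d,L,1/\varepsilon$, and then choose $N=2^{O(d^3)}(2L/\varepsilon)^{O(d)}$, so that this expression is at most $\varepsilon$.

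*Step 3: convergence.* Let $n\ge2N$, and let $k\ge N$ with $Z_k>0$. In case (A), apply (T) with $k'=n/(1-\varepsilon/L)$. Then $k''\ge n$, and
$$\log Z_n\ge\log Z_{k''}-L(k''-n).$$
In case (B), take $k'=n/(1+\varepsilon/L)$. Then $k''\le n$ and $Z_n\ge Z_{k''}$. As $z_k=O(L)$, both cases give
$$z_n\ge z_k-O(\varepsilon).$$
So either $Z_n=0$ for all $n\ge2N$, or all the numbers $z_n$ with $n\ge2N$ are finite and within $O(\varepsilon)$ of one another. This proves (i) and (ii).

*Step 4: computation.* Take $m=\lceil2N/\ell\rceil$. By (4) and (5), $z_{m\ell}$ is within $O(\varepsilon)$ of the maximum of $F(s)/(m\ell)$ over live sequences of $m$ types of length $\ell$. If there is no such sequence, then $\lim z_k=-\infty$.

A nondeterministic machine can guess $s$ one block at a time. It computes $n_g$ by enumerating $\mathcal A^\ell$, and retains only a counter and the current max-plus product. These have polynomially many bits. By the theorem of Savitch (1970) and binary search, the maximum can be approximated in polynomial space. ■

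### 4.2 Jensen-Tsallis Kernels and Indices below One

In case (A), it is enough to follow one hidden path of each source, which makes the problem much easier.

**Proposition 5** *Let $q$ be rational. For any two hidden Markov sources, $R_q$ with $0<q<1$ and $\kappa_q$ with $0\le q\le2$ can be approximated within $\varepsilon\in(0,1]$, or found to be infinite, by a deterministic algorithm. Its running time is $(2dL/\varepsilon)^{O(\log|\mathcal A|/\varepsilon)}$ times a polynomial in the input length.*

**Proof** Form a multigraph whose vertices are the pairs $(i,i')$ of a state of $p$ and a state of $r$. For integers $x,y$, let $n$ be the number of $v\in\mathcal A^\ell$ with
$$\lfloor\log M_v(i,j)\rfloor=x,\qquad\lfloor\log M_v(i',j')\rfloor=y.$$
If $n>0$, add an edge from $(i,i')$ to $(j,j')$ with label $(\lfloor\log n\rfloor,x,y)$. There are at most $d^4(L\ell+1)^2$ edges.

Consider walks that start in the product of the initial supports. If none reaches a cycle, then $Z_k=0$ eventually. Otherwise, let $F_m$ be the maximum of $h+\psi(x,y)$ over the label sums $(h,x,y)$ of walks of length $m$. We claim that
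$$\log Z_{m\ell}=F_m+O(m\log(2dL\ell)+L).\tag{6}$$
For the lower bound, a walk supplies at least $2^h$ words with $\log p\ge x-L$ and $\log r\ge y-L$, and $\psi$ is monotone. For the upper bound, assign each word to the walk that follows a heaviest sequence of block-boundary states in each source. A walk receives at most $2^{h+m}$ words, each with $\log p\le x+m\log(2d)$ and $\log r\le y+m\log(2d)$. Summing over walks gives (6).

A walk decomposes into a simple path and simple cycles. Append the length to the label as a fourth coordinate. By Carathéodory's theorem for cones, the total label of the cycles is a nonnegative combination of at most four of them, with coefficients $t_i$. Erasing loops leaves a walk of $O(d^2)$ edges that has the same starting point and meets these cycles. Insert $\lfloor\lambda t_i\rfloor$ turns of the $i$-th cycle. The new label is $\lambda$ times the old one, up to the contribution of $O(d^2(1+\lambda))$ edges.

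Together with (6), this proves (T) for multiples $k$ of $\ell$, with error
$$O\big(\log(2dL\ell)/\ell+d^2L\ell/N\big).$$
We can thus take $\ell=O(\varepsilon^{-1}\log(2dL/\varepsilon))$ and $N=O(d^2L\ell/\varepsilon)$. By Step 3 above, it suffices to find $F_m$ for $m=\lceil2N/\ell\rceil$. Dynamic programming over the integer label sums does this in polynomial time. Building the graph costs $|\mathcal A|^\ell$ times a polynomial. ■

## 5. Undecidability and Hardness

The undecidability results come from one weighted automaton, whose negative moments detect solutions of Post's correspondence problem. We construct it and then turn it into sources.

### 5.1 Negative Moments of Weighted Automata

An instance of Post's problem is a list of pairs $(g_t,h_t)$ of words over $\{1,2\}$. A *solution* is a nonempty sequence $t_1,\dots,t_m$ with $g_{t_1}\cdots g_{t_m}=h_{t_1}\cdots h_{t_m}$. The existence of a solution is undecidable for lists of seven pairs (Matiyasevich and Sénizergues, 2005).

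We use the matrix encoding of Paterson (1970). Checking unary computations through path weights is also an established device (Krob, 1994; Almagor et al., 2011). The additional point here is that the weight factors over the individual errors, so that all incorrect computations can be summed.

**Lemma 6** *Fix $\theta>0$. From an instance with seven pairs, one can compute a weighted automaton $W\ge1$ on eleven letters, with a number of states bounded in terms of $\theta$, such that:*

*(a) if there is no solution, then $\sum_uW(u)^{-\theta}\le1/2$;*

*(b) if there is a solution, then $W$ is constant on an infinite set of words;*

*(c) for one letter $b$, the value $W(b^k)$ is a polynomial in $k$.*

**Proof** Let $\mathrm{val}(v)$ be the value of $v$ in base 3. This map is injective on $\{1,2\}^*$. Define
$$T_t(x_0,x_1,x_2)=\big(x_0,\ 3^{|g_t|}x_1+\mathrm{val}(g_t)x_0,\ 3^{|h_t|}x_2+\mathrm{val}(h_t)x_0\big).$$
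For $\mathbf t=(t_1,\dots,t_m)$, let $\Delta(\mathbf t)=y_1-y_2$, where $y=T_{t_m}\cdots T_{t_1}(1,0,0)$. Then $\mathbf t$ is a solution exactly when $\Delta(\mathbf t)=0$.

Take $\mathcal B=\{a_0,a_1,a_2,b,1,\dots,7\}$. For a vector $x$ of three nonnegative integers, write $\langle x\rangle=a_0^{x_0}a_1^{x_1}a_2^{x_2}$. Let $\mathcal L$ be the regular language of all words
$$u=\langle x^0\rangle\,t_1\,\langle x^1\rangle\cdots t_m\,\langle x^m\rangle,\qquad m\ge1,\quad x^0=(n,0,0),\quad n\ge0.$$
The *errors* of $u$ are $e^j=x^j-T_{t_j}x^{j-1}\in\mathbb Z^3$ and $e^*=x^m_1-x^m_2$. Write $\mathrm{ch}(e)=2^e+2^{-e}$. For an integer $\Gamma\ge1$, set
$$W(u)=\begin{cases}\Gamma^m\,\mathrm{ch}(e^*)\prod_{j=1}^m\prod_{i=0}^2\mathrm{ch}(e^j_i)&\text{if }u\in\mathcal L,\\ \Gamma\,(k+1)^{\lceil2/\theta\rceil}&\text{if }u=b^k,\ k\ge0,\\ \Gamma^{|u|}&\text{otherwise.}\end{cases}$$

We check that $W$ is a weighted automaton. The last two cases follow from the closure properties, since $|u|+1$ is computed with two states. In the first case, expand the product over the signs $\sigma^j\in\{\pm1\}^3$ and $\sigma^*\in\{\pm1\}$. Each term is $\Gamma^m$ times 2 raised to an integer linear form in $x^0,\dots,x^m$. The coefficients of $x^j$ depend only on $(\sigma^j,\sigma^{j+1},t_{j+1})$, or on $(\sigma^m,\sigma^*)$ when $j=m$.

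The automaton holds these data while reading $\langle x^j\rangle$, and multiplies by the corresponding power of 2 at each letter. It guesses $t_{j+1}$ in advance, and checks the guess, with weight $\Gamma$, when that letter arrives. Each choice of signs gives exactly one accepting path. The number of states does not depend on the instance.

Property (c) is immediate. If $\mathbf t$ is a solution, then every $n$ gives a word with no errors, of weight $\Gamma^m2^{3m+1}$. This proves (b).

Suppose there is no solution. If two words of $\mathcal L$ have the same $\mathbf t$ and the same $e^1,\dots,e^m$, then their final errors differ by $(n-\tilde n)\Delta(\mathbf t)$, and $\Delta(\mathbf t)\ne0$. Hence $u\mapsto(\mathbf t,e^1,\dots,e^m,e^*)$ is injective. With $S=\sum_{e\in\mathbb Z}\mathrm{ch}(e)^{-\theta}<\infty$, we get
$$\sum_uW(u)^{-\theta}\le S\sum_{m\ge1}\big(7S^3\Gamma^{-\theta}\big)^m+2\Gamma^{-\theta}+\sum_{k\ge1}\big(11\,\Gamma^{-\theta}\big)^k.$$
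This is at most $1/2$ when $\Gamma$ is large in terms of $\theta$. ■

### 5.2 Limits of the Divergences

**Theorem 7** *(i) Fix a rational $q>1$. No algorithm, given a rational $\varepsilon>0$ and two hidden Markov sources of full support, distinguishes*
$$\sup_kD_{q,k}(p\|r)\le\varepsilon\qquad\text{from}\qquad D_{q,k}(p\|r)\to\infty.$$
*This holds on twelve letters, with a number of states bounded in terms of $q$.*

*(ii) Fix a rational $0<q<1$. No algorithm, given a rational $\varepsilon>0$ and two hidden Markov sources, distinguishes $\sup_kJ_{q,k}(p,r)\le\varepsilon$ from $J_{q,k}(p,r)\to\infty$.*

*(iii) Given two hidden Markov sources and a rational $c\in(0,1)$, it is undecidable whether their conditional JS divergence of order $k$ is $o(c^k)$.*

**Proof** (i) Apply Lemma 6 with $\theta=q-1$. Write $q=q_1/q_2$ with positive integers $q_1,q_2$, and put
$$c=2^{-nq_1},\qquad c'=2^{-n(q_1-q_2)},$$
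so that $(c')^qc^{1-q}=1$. For large $n$, the number $c$ is admissible for $W$ and $c'$ is admissible for the constant function 1. Lemma 2 gives distributions
$$\rho(u)=c^{|u|}W(u)/\Omega,\qquad\nu(u)=(c')^{|u|}/\Omega',$$
where $\Omega'\ge1$. They satisfy
$$H:=\sum_u\nu(u)^q\rho(u)^{1-q}=\Omega^\theta(\Omega')^{-q}\sum_uW(u)^{-\theta}.$$

Let $r$ draw $u$ from $\rho$, and let $p$ draw it from $(1-s)\rho+s\nu$, where $s\in(0,1)$ is rational. Each source emits $u$, then a new letter $\#$, then independent uniform letters. Both have full support.

The sum $Z_{q,k}$ tends to
$$Z=\sum_u\big((1-s)\rho(u)+s\nu(u)\big)^q\rho(u)^{1-q}.$$
Indeed, it is at most $Z$ by data processing, and at least the part of this series with $|u|<k$. By monotonicity and convexity of $x^q$,
$$s^qH\le Z\le1-s+sH.$$
Choose $s\le\varepsilon\theta\,\Omega^{-\theta}$. If there is no solution, then $D_{q,k}\le\varepsilon$ for all $k$. If there is one, then $Z=\infty$.

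(ii) Apply Lemma 6 with $\theta=2-q$, and write $q=q_1/q_2$. Put $c=c'=2^{-n(q_2-q_1)}$ and $G=2^{nq_1}$, so that $c^qG^{1-q}=1$. For large $n$, define $\rho$ and $\nu$ as above. Then $\nu\le\Omega\rho$. For $0<s\le\min(1/2,1/\Omega)$, it follows that
$$\rho/2\le(1-s)\rho+s\nu\le2\rho.$$

With probability $1-s$, each source draws $u$ from $\rho$ and chooses a fair sign. With probability $s$, it draws $u$ from $\nu$, and the sign is $+$ for $p$ and $-$ for $r$. The source emits the letters of $u$, each paired with an independent uniform element of $\{1,\dots,G\}$. It then emits the sign, followed by $\#$ forever.

The sources agree on strings that contain no sign. A word $u$ of length $k$ gives $2G^k$ strings that end with the sign. On each of them,
$$|p-r|=s\nu(u)G^{-k},\qquad p+r\asymp\rho(u)G^{-k}.$$
Appending $\#$ does not change these values. Thus $J_{q,0}=0$ and, by (1),
$$J_{q,k+1}-J_{q,k}\asymp s^2\,\Omega^{2-q}(\Omega')^{-2}\,\big(c^qG^{1-q}\big)^k\sum_{|u|=k}W(u)^{-\theta}.\tag{7}$$
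Sum over $k$. If there is no solution, the total is $O(s^2\Omega^{2-q})$, which is at most $\varepsilon$ for a computable choice of $s$. If there is one, the total is infinite.

(iii) Use the construction of (ii) with $q=1$, $G=1$, and any $c$ admissible for both automata. By (7), the conditional JS divergence is $o(c^k)$ exactly when $\sum_{|u|=k}W(u)^{-1}\to0$. By Lemma 6, this happens exactly when there is no solution. ■

### 5.3 Rates of Stationary Ergodic Sources

Repeating the words $u$ independently turns divergence of a series into a change of exponent.

**Theorem 8** *Fix a real $q>1$. Let $p$ be the uniform independent source on $\mathcal A$, and let $r$ range over stationary ergodic hidden Markov sources of full support.*

*(i) Given $r$ and a rational $c>0$, it is undecidable whether*
$$R_q(p\|r)>R^0:=\log\frac1c-\frac q{q-1}\log|\mathcal A|.$$
*This holds for $|\mathcal A|=12$, with a number of states bounded in terms of $q$.*

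*(ii) For $|\mathcal A|=3$, approximating $R_q(p\|r)$ within any fixed additive error is PSPACE-hard.*

**Proof** Put $\theta=q-1$. Take a weighted automaton $W>0$ on $\mathcal B$, an admissible $c$, and the stopping automaton of Lemma 2. Let $r_0$ be the source on $\mathcal A=\mathcal B\cup\{\#\}$ that runs this automaton, emitting $\#$ and restarting at every stop. Its hidden chain is irreducible. Let $r$ be its stationary version, which has full support.

Define
$$\zeta(u)=(c\Omega)^\theta W(u)^{-\theta}\le W(u)^{-\theta}.$$
Let $y_k$ be the sum of $\zeta(u_1)\cdots\zeta(u_j)$ over all strings $u_1\#\cdots u_j\#$ of length $k$. By independence of the blocks,
$$\sum_{|w|=k-1}r_0(w\#)^{-\theta}=c^{-\theta k}y_k.$$
If $\pi_{\min}>0$ is the least stationary probability, then $r(w)\ge\pi_{\min}\,r_0(w\#)$. Also $r(\#w)\le r_0(w)$. Therefore, for $k\ge2$,
$$c^{-\theta(k-1)}y_{k-1}\le\sum_{|w|=k}r(w)^{-\theta}\le\pi_{\min}^{-\theta}\,c^{-\theta(k+1)}y_{k+1}.$$
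By Theorem 4, the limit below exists, and
$$R_q(p\|r)=R^0+\frac1\theta\lim_{k\to\infty}\frac{\log y_k}k.\tag{8}$$

(i) Take $W$ from Lemma 6. If there is no solution, then $\sum_u\zeta(u)\le1/2$, so $y_k\le1$. Moreover $y_{k+1}\ge\zeta(b^k)$, which decays only polynomially. Hence $R_q=R^0$. This pinning of the exponent is the usual mechanism of phase transitions in renewal models (see, for example, Hofbauer, 1977).

If there is a solution, then $\sum_u\zeta(u)=\infty$. Some $x<1$ then satisfies $\sum_u\zeta(u)x^{|u|+1}\ge1$. It follows that $\sum_ky_kx^k=\infty$, so the limit in (8) is at least $\log(1/x)>0$.

(ii) It is PSPACE-complete to decide whether some product of two given $n\times n$ matrices $A_0,A_1$ with entries in $\{0,1\}$ is zero (Kao et al., 2009). We add a small background weight to this support problem. Take
$$W(u)=\mathbf 1^\top A_u\mathbf 1+\eta^{|u|},\qquad c=\frac1{4n+4},$$
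with $\eta\in(0,1)$ rational.

If no product vanishes, then $\zeta\le1$ and $y_k\le3^k$, so $R_q\le R^0+(\log3)/\theta$. If $A_v=0$, then every extension $u$ of $v$ has $W(u)=\eta^{|u|}$, so $R_q\ge R^0+\log(1/\eta)$. A small constant $\eta$ makes this gap as large as required. ■

**Remark 9** *For rational $q>1$, Theorem 8 rules out an effective extension of the Perron-root formula for Markov chains. No algorithm can always produce a matrix with algebraic entries whose spectral radius is $2^{(q-1)R_q}$, because comparison of real algebraic numbers is decidable.*

## 6. The Extensive Case

The phenomenon in Theorem 7(ii) disappears at $q=1$. Let $T$ be a binary variable, with any prior, that selects $p$ or $r$, and let $X_1,X_2,\dots$ be the output. For the fair prior, $I(T;X_1^k)=J_{1,k}(p,r)$, in natural units.

The proof below uses contraction on an exterior square, an idea from the study of filter stability (Atar and Zeitouni, 1997; Benoist et al., 2019). Here the contraction follows from boundedness of the JS divergence, with no mixing assumption.

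**Proposition 10** *For any two hidden Markov sources, there are $C_0$ and $k_0$ such that, for every prior and every $k$,*
$$0\le\lim_{n\to\infty}I(T;X_1^n)-I(T;X_1^k)\le2C_0\,2^{-\lfloor k/k_0\rfloor}.$$
*For rational sources, $C_0$ and $k_0$ are computable. Hence $\lim_kJ_{1,k}(p,r)$ is computable.*

**Proof** The spaces $\mathcal V_n=\mathrm{span}\{M_v\mathbf 1:|v|=n\}$ increase with $n$, and $\mathcal V_{n+1}=\sum_aM_a\mathcal V_n$. They therefore stabilize by $n=d$. Identify row vectors that agree on $\mathcal V_d$. On the quotient, the matrices $M_a$ still act, and
$$\|b\|=\sum_{|v|=d}|bM_v\mathbf 1|$$
is a norm.

The vector of probabilities of any finite-horizon event lies in $\mathcal V_d\cap[0,1]^d$. Expanding it in a basis chosen among the $M_v\mathbf 1$ gives a constant $C_0$ such that sources started from $b$ and $b'$ are within $C_0\|b-b'\|$ in total variation, at every order.

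Define
$$N_k(b,b')=\sum_{|w|=k}\big\|(b'M_w\mathbf 1)\,bM_w-(bM_w\mathbf 1)\,b'M_w\big\|^{1/2}.$$
Suppose $b,b'$ are probability vectors, with output laws $P,P'$ and posterior state distributions $b_w,b'_w$. Then
$$N_k(b,b')=\sum_{|w|=k}\sqrt{P(w)P'(w)}\;\|b_w-b'_w\|^{1/2}\le\sqrt2.$$
Put $\mu=(P+P')/2$ and $t=P/(P+P')$. The chain rule and Pinsker's inequality give
$$J_{1,k+d}(P,P')-J_{1,k}(P,P')\ge\tfrac12\sum_{|w|=k}\mu(w)\,t(w)(1-t(w))\,\|b_w-b'_w\|^2.$$
Since $\sqrt{PP'}\le2\mu\,(t(1-t))^{1/4}$, Jensen's inequality yields
$$N_k(b,b')\le2\big(2(J_{1,k+d}-J_{1,k})\big)^{1/4}\to0.$$

Choose a basis $(e_i)$ of the quotient among the point masses. The expression inside the norm defining $N_k$ is bilinear and antisymmetric in $(b,b')$. Expanding $b$ and $b'-b$ in this basis gives, for all probability vectors,
$$N_k(b,b')=N_k(b,b'-b)\le C_1\|b-b'\|^{1/2}\max_{i,j}N_k(e_i,e_j),$$
with $C_1$ independent of $k$. Search for $k_0\ge1$ with $C_1\max_{i,j}N_{k_0}(e_i,e_j)<1/2$. As $N_0(b,b')=\|b-b'\|^{1/2}$, homogeneity gives $N_{k_0}\le N_0/2$ for all nonnegative pairs. Summing over prefixes gives $N_{k+k_0}\le N_k/2$.

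Finally, a binary experiment with prior $t$ and total variation $v$ is a garbling of an erasure channel with erasure probability $1-v$. It therefore carries at most $v$ times the binary entropy of $t$, which is at most $2v\sqrt{t(1-t)}$. Applying this conditionally on $X_1^k$ bounds the remaining information by $\sqrt2\,C_0N_k$, which proves the inequality. For rational sources, $C_0$ and $C_1$ are found by rational linear algebra. ■

As a by-product, we obtain a conclusion proved by Birch (1962) under a positivity assumption, and by Travers (2014) under path-mergeability.

**Corollary 11** *For every stationary hidden Markov source, $H(X_{k+1}\mid X_1^k)$ converges to the entropy rate exponentially fast.*

**Proof** The difference lies between 0 and $I(S_0;X_{k+1}\mid X_1^k)$, where $S_0$ is the initial state (Birch, 1962). Reveal $S_0$ through the successive indicators of $S_0=1$, $S_0=2$, and so on. The chain rule expresses this information as a finite nonnegative combination of terms $I(T;X_{k+1}\mid X_1^k)$, each involving two sources. Proposition 10 applies to each term. ■

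## 7. Conclusions

For hidden Markov sources, the entropic index determines what can be computed asymptotically. For rational $q>1$, finiteness of the Tsallis relative entropy and exact comparison of its rate are undecidable. Approximating that rate is PSPACE-hard and possible in polynomial space. Below $q=1$, and for all JT kernel exponents with rational index, a fixed accuracy on a fixed alphabet takes polynomial time. The limiting JT distance is uncomputable at every rational $q\in(0,1)$ and computable at $q=1$.

Several questions are not settled here. Theorem 4 does not cover the Kullback-Leibler rate. We do not know whether exact threshold comparison is decidable for the rates with $q<1$, or for the kernel exponents. Our hard instances have zero entries in their transition matrices, and we do not know whether exact comparison for $q>1$ remains undecidable when all entries are positive.

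## Appendix A. Proof of Proposition 3

Add an isolated state with a loop of weight 1 for every letter. Its diagonal entry records the length, so it suffices to control the matrix. From now on, $D\ge2$ includes this state. Put
$$K=\lceil2D^2/\delta\rceil,\qquad V=2^{D^2}D^D.$$

Call $w'$ a *$\lambda$-copy of $w$ with error $E$* if $B(w')$ has the pattern of $B(w)$ and $\|B(w')-\lambda B(w)\|\le E$. We use two facts throughout. First, $\lambda(X\otimes Y)=\lambda X\otimes\lambda Y$. Second, replacing factors by matrices with the same patterns preserves the pattern of a product, and the errors add.

An *$m$-layering* of $w=g_1\cdots g_n$ is a sequence of maps $h_0,\dots,h_n$ from the states to $\{1,\dots,m\}$ such that:

1. $h_{t-1}(i)\le h_t(j)$ whenever $B(g_t)(i,j)$ is finite;
2. for every layer $c$, some path of finite weight over all of $w$ stays in layer $c$.

Layerings restrict to factors of $w$. Every word has a 1-layering, because of the added state, and no word has a $(D+1)$-layering.

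We prove by downward induction on $m$ that every word with an $m$-layering has, for each $\lambda\ge0$, a $\lambda$-copy with error $\delta_m\lambda|w|+C_m(1+\lambda)$, where
$$\delta_m=\frac{2D(D+1-m)}K,\qquad C_m=(48K^2V^2)^{D+1-m}.$$
The case $m=D+1$ is vacuous, and the case $m=1$ is the proposition. Fix a nonempty word $w$ of length $n$ with an $m$-layering. Put $\delta'=\delta_{m+1}$ and $C'=2C_{m+1}$.

*Step 1: pieces.* For a factor $v$ of $w$, let $P_c(v)$ be the set of pairs $(i,j)$ joined by a path over $v$ within layer $c$. It is nonempty. Call $v$ *complete* if each $P_c(v)$ is a rectangle $I_c(v)\times J_c(v)$.

A factor that is not complete has an $(m+1)$-layering. To see this, choose $(i,j'),(i',j)\in P_c(v)$ with $(i,j)\notin P_c(v)$. At each time, split layer $c$ into an upper part, consisting of the states reachable from the initial state $i$, and a lower part. No transition goes from the upper part to the lower part. A path from $i$ to $j'$ stays in the upper part. A path from $i'$ to $j$ stays in the lower part, since otherwise $i$ would reach $j$.

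Cut $w$ into *pieces* by repeatedly removing the shortest nonempty complete prefix. If there is none, the remainder is the last piece. All pieces except possibly the last are complete.

A piece with its last letter removed is either empty or not complete. The empty word is its own exact copy, and a letter is its own $\mu$-copy with error $1+\mu$. By induction, every piece $v$ therefore has, for each $\mu\ge0$, a $\mu$-copy with error
$$\delta'\mu|v|+C'(1+\mu).\tag{9}$$

*Step 2: separators and windows.* If $w$ has at most $K$ pieces, concatenating their $\lambda$-copies finishes the proof. Otherwise, among the pieces other than the last, select a residue class of indices modulo $K$ with total length at most $n/K$. Call the selected pieces *separators*. Then
$$w=x_0\,s_0\,x_1\,s_1\cdots s_N\,x_{N+1},$$
where the separators $s_l$ are complete and each $x_l$ consists of at most $K$ pieces.

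Put $X_l=B(x_l)$ and $S_l=0\cdot B(s_l)$. The product
$$\lambda X_0\otimes S_0\otimes\lambda X_1\otimes\cdots\otimes S_N\otimes\lambda X_{N+1}\tag{10}$$
has the pattern of $B(w)$ and is within $\lambda n/K$ of $\lambda B(w)$.

Mark $x_0$ and $x_{N+1}$. Scanning from the left, also mark $x_l$ whenever the total length of the $x$'s since the last mark, including $x_l$, exceeds $n/K$. This adds fewer than $K$ marks. Between consecutive marked words $x_a$ and $x_{b+1}$ lies a *window*
$$Y=S_a\otimes G_{a+1}\otimes\cdots\otimes G_b,\qquad G_l=X_l\otimes S_l,$$
in which $\sum_{l=a+1}^b|x_l|\le n/K$.

*Step 3: additivity within a window.* For $a\le l\le b$, let $\tau(l)$ record two things: the pattern of $S_a\otimes G_{a+1}\otimes\cdots\otimes G_l$, and the layer map at the right end of $s_l$. It takes at most $V$ values. Regard each $l\in\{a+1,\dots,b\}$ as a separate edge from $\tau(l-1)$ to $\tau(l)$, so that the window is a walk in a multigraph. Define
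$$\gamma_c(l)=\max\{X_l(i,j):i\in J_c(s_{l-1}),\ j\in I_c(s_l)\}.$$
This is finite by the second property of a layering.

Take any walk $l_1,\dots,l_t$ from $\tau(a)$, and any multipliers $\mu_1,\dots,\mu_t\ge0$. We claim that
$$S_a\otimes\mu_1G_{l_1}\otimes\cdots\otimes\mu_tG_{l_t}\tag{11}$$
has the pattern recorded at the final vertex, and that each of its finite entries from layer $c$ to layer $c$ equals $\sum_u\mu_u\gamma_c(l_u)$.

The proof is by induction on $t$, the case $t=0$ being clear. Before an edge $l$ is appended, the pattern and the layer map are those of $\tau(l-1)$. Afterwards they are therefore those of $\tau(l)$.

A path that begins and ends in layer $c$ stays there. Because the separators are complete and layer $c$ contains a path over all of $w$, the layer-$c$ part of the pattern at $\tau(l-1)$ is $I_c(s_a)\times J_c(s_{l-1})$. By induction, the product is constant on this rectangle. For every $j\in J_c(s_l)$, the maximum of $G_l(i,j)$ over $i\in J_c(s_{l-1})$ is $\gamma_c(l)$. Appending $\mu G_l$ thus adds $\mu\gamma_c(l)$, which proves the claim.

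*Step 4: rescaling a window.* Give edge $l$ the vector
$$\big(\gamma_1(l),\dots,\gamma_m(l),|x_l|,|s_l|\big).$$
Decompose the original walk into a simple path $\Pi$ and simple cycles. By Carathéodory's theorem for cones, the total vector of the cycles is a nonnegative combination of at most $D+2$ of them, with coefficients $t_i$.

Keep the edges of $\Pi$ and one edge of each selected cycle, in their original order. Shorten every remaining stretch of the walk to a simple path by erasing loops. The resulting *skeleton* goes from $\tau(a)$ to $\tau(b)$, meets every selected cycle, and has at most $(V+D+2)V$ edges.

In the skeleton, give multiplier $\lambda$ to the edges of $\Pi$ and multiplier 0 to the others. At a vertex of the $i$-th selected cycle, insert $\lfloor\lambda t_i\rfloor$ *full turns* of that cycle with multiplier 1. Insert one further turn with multiplier $\lambda t_i-\lfloor\lambda t_i\rfloor$. Call an edge occurrence *exceptional* if it is not in a full turn. There are at most $(V+2D+4)V\le2V^2$ of these.

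The multiplier-weighted sum of the edge vectors is now exactly $\lambda$ times the original sum. Let $Y'$ be the corresponding product (11). By Step 3, $Y'$ has the pattern of $Y$, and it agrees with $\lambda Y$ on entries that stay in one layer. All finite entries of $Y'$ and $\lambda Y$ are at most $\lambda n/K$ in absolute value. So the entries that change layer differ by at most $2\lambda n/K$.

Replace every window $\lambda Y$ in (10) by its $Y'$. A path changes layer at most $D-1$ times, so the whole product changes by at most $2(D-1)\lambda n/K$.

*Step 5: return to words.* Realize each occurrence of $G_l$ in a full turn by the word $x_ls_l$, with error at most $|s_l|$. The last coordinate of the edge vectors shows that these errors sum to at most $\lambda\sum_l|s_l|\le\lambda n/K$.

The remaining factors are the exceptional edges, the initial $S_a$ of each window, and the marked $\lambda X_l$. Their number is at most
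$$(K+1)(2V^2+1)+K+2\le8KV^2.$$
Realize each $\mu X_l$ among them by $\mu$-copies of its pieces, and each $S_l$ by a 0-copy of $s_l$. Since $\mu\le1+\lambda$, inequality (9) bounds the error of each such factor by
$$\delta'\mu|x_l|+3KC'(1+\lambda),$$
with the first term absent for a lone separator. The quantities $\mu|x_l|$ sum to at most $\lambda n$.

Concatenating all these words gives a $\lambda$-copy of $w$. Adding the errors from Steps 2, 4 and 5, its error is at most
$$\Big(\delta'+\frac{2D}K\Big)\lambda n+24K^2V^2C'(1+\lambda)=\delta_m\lambda n+C_m(1+\lambda).$$
This completes the induction. ■

## References

S. Almagor, U. Boker, and O. Kupferman. What's decidable about weighted automata? In *Proc. ATVA*, 2011.

R. Atar and O. Zeitouni. Lyapunov exponents for finite state nonlinear filtering. *SIAM Journal on Control and Optimization*, 35, 1997.

T. Benoist, M. Fraas, Y. Pautrat, and C. Pellegrini. Invariant measure for quantum trajectories. *Probability Theory and Related Fields*, 174, 2019.

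A. Bhattacharyya, G. Cormode, Y. Fu, and K. S. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.

J. J. Birch. Approximations for the entropy for functions of Markov chains. *Annals of Mathematical Statistics*, 33, 1962.

T. Chen and S. Kiefer. On the total variation distance of labelled Markov chains. In *Proc. CSL-LICS*, 2014.

D. Chistikov, S. Kiefer, A. S. Murawski, and D. Purser. The big-O problem for labelled Markov chains and weighted automata. In *Proc. CONCUR*, 2020.

T. Colcombet and L. Daviaud. Approximate comparison of distance automata. In *Proc. STACS*, 2013.

C. Cortes, M. Mohri, A. Rastogi, and M. Riley. On the computation of the relative entropy of probabilistic automata. *International Journal of Foundations of Computer Science*, 19, 2008.

N. Cuneo, V. Jakšić, C.-A. Pillet, and A. Shirikyan. Large deviations and fluctuation theorem for selectively decoupled measures on shift spaces. *Reviews in Mathematical Physics*, 31, 2019.

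F. Hofbauer. Examples for the nonuniqueness of the equilibrium state. *Transactions of the American Mathematical Society*, 228, 1977.

J.-Y. Kao, N. Rampersad, and J. Shallit. On NFAs where all states are final, initial, or both. *Theoretical Computer Science*, 410, 2009.

S. Kiefer. On computing the total variation distance of hidden Markov models. In *Proc. ICALP*, 2018.

D. Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. *International Journal of Algebra and Computation*, 4, 1994.

A. F. T. Martins, N. A. Smith, E. P. Xing, P. M. Q. Aguiar, and M. A. T. Figueiredo. Nonextensive information theoretic kernels on measures. *Journal of Machine Learning Research*, 10, 2009.

Y. Matiyasevich and G. Sénizergues. Decision problems for semi-Thue systems with a few rules. *Theoretical Computer Science*, 330, 2005.

M. S. Paterson. Unsolvability in 3×3 matrices. *Studies in Applied Mathematics*, 49, 1970.

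Z. Rached, F. Alajaji, and L. L. Campbell. Rényi's divergence and entropy rates for finite alphabet Markov sources. *IEEE Transactions on Information Theory*, 47, 2001.

W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4, 1970.

I. Simon. Factorization forests of finite height. *Theoretical Computer Science*, 72, 1990.

N. F. Travers. Exponential bounds for convergence of entropy rate approximations in hidden Markov models satisfying a path-mergeability condition. *Stochastic Processes and their Applications*, 124, 2014.
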